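\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\wm}{w_{\min}}
\newcommand{\tX}{\tilde X}
\newcommand{\te}{\tilde\epsilon}
\newcommand{\od}{\mathcal O}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Sharp Threshold for Bayesian Donor Set Selection\\ in Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A Bayesian synthetic control can choose its donors by placing prior mass on the faces of the weight simplex. Lee, Lim, Kim and Wang (2026) proved that their Gamma--Bernoulli prior recovers the true donor set when the donor pool is fixed, the noise variance is known, and the Gaussian process and intervention terms of their model are dropped. We remove these restrictions without changing the prior, and we find where consistency ends. With $n$ periods, $J$ candidates, $s$ true donors and Dirichlet parameter $\alpha$, the posterior is consistent, under design and minimum-weight conditions, if $s^{2+2/\alpha}\log J=o(n)$. The exponent of $s$ cannot be improved. For latent factor designs the condition is necessary and sufficient, and at the threshold the posterior number of redundant donors is asymptotically Poisson with an explicit mean. The same conclusions hold for the full hierarchical model, in which the intervention effect, the noise variance, and the scale and smoothness of the Gaussian process are all unknown.
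\end{abstract}

\section{Introduction}

To evaluate a policy that reached a single region, one needs an estimate of the path the region would have followed without it. The Synthetic Control Method (SCM) of \citet{AG03} and \citet{ADH10} supplies this path as a convex combination of untreated units. The units that receive positive weight are reported and interpreted, so it matters whether a procedure finds the right ones.

\citet{LLKW26} treat this as a Bayesian selection problem. Their model, called BASC, draws a donor set from a Bernoulli prior with a uniformly distributed inclusion probability and puts Dirichlet weights on it. A Gaussian process (GP) discrepancy and an intervention effect complete the model. Their Theorem 3.3 shows that the posterior probability of the true donor set tends to one. However, it keeps the donor pool fixed, although large pools motivate the method. It also concerns a simplified model rather than the one that is fitted to data.

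In this paper, we address both points. First, we prove consistency when the pool may be much larger than the number of periods, the true donor set may grow, and its weights may vanish. Second, we show that consistency breaks down at a definite size of the true donor set, even when every weight is easily detectable, and we compute the limiting posterior at that size. Third, we show that the posterior of the weights in the full model is close in total variation to the posterior in a simplified model with a transformed design. This carries the first two results over to the full model.

Our results are related to two lines of work. For weights on a simplex, \citet{YD14} and \citet{LL20} obtain posterior contraction rates under priors that have no exact zeros. \citet{Me13}, \citet{SH13} and \citet{LRS20} study sign- or simplex-constrained least squares, and we borrow their observation that the constraint regularizes by itself. The closest model is the soft-simplex SCM of \citet{XZ25}. To our knowledge, a revised version of that paper proves high-dimensional selection consistency. We have not been able to check its exact hypotheses, and we do not claim that letting $J$ grow is new in itself. In their model the inclusion probability is a tuning constant and there is no GP.

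For unconstrained regression, \citet{CSV15} and \citet{YWJ16} prove selection consistency, and \citet{JG21} allow nuisance parameters in the mean and covariance. Their priors on the model size lose a power of $J$ with each added variable. The BASC prior, which is the multiplicity-adjusting prior of \citet{SB10}, is instead uniform over all sizes $1,\dots,J$, so those arguments do not apply. Sufficient conditions for this size prior in unconstrained regression appear in \citet{MGC15} and \citet{Ro22}; like the latter, we bound expectations of posterior quantities. For $\alpha>1$ the Dirichlet density vanishes at zero, as do the nonlocal priors of \citet{JR12}. We know of no earlier necessary condition or Poisson limit for selecting a simplex face, and of no selection theorem for the full BASC model.

Section 2 recalls the model and the existing theorem. Section 3 states our results, and Section 4 specializes them to independent and latent factor donors. Section 5 concludes. All proofs are in the appendices.

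\section{Review of the BASC model}

\subsection{Notation}

Let $y\in\R^n$ hold the treated outcomes and let $X=[x_1,\dots,x_J]$, $J\ge2$, hold the donor outcomes, which are treated as fixed until Section 4. The true weight vector $w^*$ lies on the simplex and has support $S^*$. We write
\[
s=|S^*|,\qquad N=J-s,\qquad \wm=\min_{j\in S^*}w_j^*,\qquad L=\log(Jn),\qquad \delta=\sqrt{L/n}.
\]
All of these may depend on $n$, and limits are taken as $n\to\infty$. The true law is $P^*$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\mathbf e_j$ is the $j$th unit vector.

\subsection{Model and consistency theorem of \citet{LLKW26}}

The donor set is $S_\gamma=\{j:\gamma_j=1\}$, conditioned to be nonempty, and
\begin{equation}\label{prior}
\gamma_j\mid\eta\overset{\rm iid}{\sim}\mathrm{Ber}(\eta),\qquad \eta\sim\mathrm{Beta}(1,\beta),\qquad
w_{S_\gamma}\mid\gamma\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha),
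\end{equation}
with $w_j=0$ off $S_\gamma$. Here $\alpha>0$ is fixed; it is their $\alpha_u$. \emph{The BASC prior is the case $\beta=1$.} We allow $1\le\beta\le Jn$ only to show what causes the threshold.

The \emph{full model} uses all $n=T$ periods:
\begin{equation}\label{full}
y=Xw+D\zeta+f+\epsilon,\qquad f\sim N(0,\tau^2\Sigma_\kappa),\qquad\epsilon\sim N(0,\sigma^2I),
\end{equation}
where $(\Sigma_\kappa)_{tt'}=\exp\{-(t-t')^2/(2\kappa)\}$ and the $q$ columns of $D$ are the post-intervention basis functions. The effect has prior $\zeta\sim N(0,\sigma_\zeta^2I_q)$. The parameters $\sigma^2,\tau^2,\kappa,\sigma_\zeta^2$ have independent inverse-gamma priors with fixed hyperparameters.

The \emph{simplified model} uses the $n=T_0$ pre-intervention periods and the likelihood $N(Xw,\sigma^2I)$ with $\sigma$ known. Dividing $y$ and $X$ by $\sigma$, we take $\sigma=1$ in this model. \citet{LLKW26} prove that $\Pi(S_\gamma=S^*\mid y)\to1$ in the simplified model when $J$ is fixed, $\wm$ is bounded below, the errors are Gaussian, $X^\top X/n$ has a positive definite limit, and the faces not containing $S^*$ are separated from the truth.

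\section{Donor set selection in growing donor pools}

\subsection{Posterior donor-set consistency}

We begin with the simplified model. Every difference $w-w^*$ lies in the cone
\[
\mathcal C=\{h\in\R^J:\mathbf 1^\top h=0,\ h_j\ge0\text{ for }j\notin S^*\}.
\]
For nonempty $R\subset S^*$ and $j\notin R$, let $a_j^R$ minimize $\|x_j-Xa\|$ over vectors $a$ supported on $R$ with $\mathbf 1^\top a=1$. Put $r_j^R=x_j-Xa_j^R$, $r_j=r_j^{S^*}$, and
\[
\chi=\max\{\|a_j^R\|_1:R\subset S^*,\ |R|\ge s/2,\ j\notin R\}.
\]

\begin{assumption}\label{assA}
There are constants $c_0,C_0>0$ for which the following hold.
\begin{enumerate}
\item[(A1)] $y=Xw^*+\epsilon$, where $\E\exp(v^\top\epsilon)\le\exp(\|v\|^2/2)$ for all $v\in\R^n$.
\item[(A2)] $\|x_i-x_j\|\le C_0\sqrt n$ for all $i,j$, and $\|Xh\|\ge c_0\sqrt n\,\|h\|$ for all $h\in\mathcal C$.
\item[(A3)] $\wm\ge M\chi\delta$, where $M\ge1$ is a sufficiently large constant depending only on $\alpha,c_0,C_0$.
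\end{enumerate}
\end{assumption}

The errors need not be Gaussian or independent. Condition (A2) allows $J\gg n$ and strong common factors. Since $\mathbf e_j-a_j^R\in\mathcal C$, it implies
\[
c_0\sqrt n\le\|r_j^R\|\le C_0\sqrt n,\qquad 1\le\chi\le(C_0/c_0)\sqrt s.
\]
For the designs of Section 4, $\chi$ is bounded, and (A3) then has the order familiar from sparse regression. Define
\[
\lambda_n=\frac{J}{J+\beta-1}\,s\,(s\delta)^\alpha .
\]

\begin{theorem}[Consistency and its limit]\label{thmA}
Suppose that Assumption \ref{assA} holds.
\begin{enumerate}
\item[(i)] If $\lambda_n\to0$, then $\Pi(S_\gamma\ne S^*\mid y)=O_{P^*}(\lambda_n)$. In particular, the BASC posterior is consistent whenever
\begin{equation}\label{threshold}
s^{2+2/\alpha}\log J=o(n).
\end{equation}
\item[(ii)] If $\beta=1$, $N\ge1$, $\wm/(\chi\delta)\to\infty$ and $s^{2+2/\alpha}/n\to\infty$, then $\Pi(S_\gamma=S^*\mid y)\to0$ in $P^*$-probability.
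\end{enumerate}
\end{theorem}

For $\beta=1$ we have $\lambda_n=(s^{2+2/\alpha}L/n)^{\alpha/2}$, and $\lambda_n\to0$ is equivalent to \eqref{threshold}. Indeed, either $s^{2+2/\alpha}\le\sqrt n$, so that the term $\log n$ in $L$ is negligible, or $J\ge s$ forces $\log J\asymp L$.

Part (i) contains Theorem 3.3 of \citet{LLKW26}. For fixed $J$, their first two assumptions imply Assumption \ref{assA}, and their separation assumption is not needed. The more general model priors they allow change the posterior odds by a bounded factor.

Part (ii) shows that the exponent in \eqref{threshold} is correct for all designs considered. The obstruction comes from the prior, not from the data. With $\beta=Jn$, which keeps the update of $\eta$ conjugate, we have $\lambda_n\le n^{-1/2}$, so Assumption \ref{assA} alone gives consistency.

\subsection{The posterior at the threshold}

The two parts of Theorem \ref{thmA} differ by a logarithm. We close this gap when the irrelevant donors are nearly uncorrelated after regression on the true ones.

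\begin{assumption}\label{assB}
In addition to Assumption \ref{assA}, the following hold.
\begin{enumerate}
\item[(B1)] $\epsilon\sim N(0,I)$ and $\wm/(\chi\delta)\to\infty$.
\item[(B2)] $N\ge n^{c}$ for some $c>0$, and $\max\{|r_i^\top r_j|:i,j\notin S^*,\ i\ne j\}=o(n/L)$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Poisson limit]\label{thmB}
Let $\beta=1$, suppose that Assumption \ref{assB} holds, and put
\[
\Lambda_n=\frac{s}{\Gamma(\alpha+1)}\cdot\frac1N\sum_{j\notin S^*}
\left(\frac{\alpha s\sqrt{2\log N}}{\|r_j\|}\right)^{\alpha}.
\]
Then $\Lambda_n\asymp\lambda_n$ and
\[
\Pi(S_\gamma=S^*\mid y)=e^{-\Lambda_n}+o_{P^*}(1).
\]
Hence the posterior is consistent if and only if \eqref{threshold} holds. If $\Lambda_n$ is bounded, then in $P^*$-probability
\[
\sum_{k\ge0}\left|\Pi(S_\gamma\supseteq S^*,\,|S_\gamma|=s+k\mid y)-e^{-\Lambda_n}\frac{\Lambda_n^k}{k!}\right|\to0,
\qquad \max_{j\notin S^*}\Pi(\gamma_j=1\mid y)\to0 .
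\]
\end{theorem}

The mean has a simple reading. A weight below $\sqrt{2\log N}/\|r_j\|$ cannot be told apart from noise, and $\Lambda_n$ is approximately the expected number of such weights in a Dirichlet vector of length $s$. The posterior continues to expect this many undetectable donors, without settling on any particular one.

\subsection{The full model}

Let $\theta=(\sigma^2,\tau^2,\kappa)$ and
\[
V_\theta=\sigma^2I+\tau^2\Sigma_\kappa,\qquad
A_\theta=(D^\top V_\theta^{-1}D)^{-1}D^\top V_\theta^{-1},\qquad
W_\theta=V_\theta^{-1}(I-DA_\theta).
\]
A subscript $*$ denotes evaluation at the true value $\theta^*$. Put $\tX=W_*^{1/2}X$.

\begin{assumption}\label{assC}
The dimension $q$ is fixed, and the following hold.
\begin{enumerate}
\item[(C1)] $y$ follows \eqref{full} with weights $w^*$ and fixed $\zeta^*\in\R^q$ and $\theta^*\in(0,\infty)^3$.
\item[(C2)] (A2) and (A3) hold for the design $\tX$, and $sL=o(\sqrt n)$.
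\item[(C3)] The smallest eigenvalue of $D^\top D$ is bounded away from zero, and $s\delta\max_{i,j}\|A_*(x_i-x_j)\|\to0$.
\end{enumerate}
\end{assumption}

The vector $A_*(x_i-x_j)$ is the placebo effect estimated by comparing two donors. Since $s\delta\to0$, (C3) even allows it to diverge. The post-intervention period may be short or long. When $L^{2+\alpha}=o(n)$, the requirement $sL=o(\sqrt n)$ holds automatically below and at the threshold \eqref{threshold}.

\begin{theorem}[Donor selection in the full model]\label{thmC}
Under Assumption \ref{assC}, the marginal posterior of $w$ in the full model satisfies
\[
\|\Pi(w\in\cdot\mid y)-\Pi^\circ\|_{\rm TV}\to0\quad\text{in $P^*$-probability},
\]
where $\Pi^\circ(dw)\propto\exp\{-\frac12(y-Xw)^\top W_*(y-Xw)\}\,\Pi(dw)$. The random measure $\Pi^\circ$ has the same law as the posterior in the simplified model with design $\tX$ and $N(0,I)$ errors. Consequently, Theorems \ref{thmA} and \ref{thmB} hold for the full model with $\tX$ in place of $X$ and $o_{P^*}(1)$ in place of $O_{P^*}(\lambda_n)$.
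\end{theorem}

None of the priors is truncated. In particular, $\kappa$ may be arbitrarily large and $S_\gamma$ may have more than $n$ elements.

\section{Independent and latent factor outcome settings}

We now check the assumptions for the two types of donor pool simulated by \citet{LLKW26}. Let
\begin{equation}\label{factor}
x_j=x_0+F\mu_j+\epsilon_j,\qquad \epsilon_j\overset{\rm iid}{\sim}N(0,\sigma_e^2I),
\end{equation}
where $x_0$ is an arbitrary common path and $\sigma_e>0$ is fixed. The matrix $F$ has a fixed number of columns. Each is centered Gaussian with covariance bounded in operator norm, as for a stationary AR(1) process. The factors, the $\epsilon_j$ and the noise of the treated unit are independent.

The loadings $\mu_j$ are nonrandom and uniformly bounded. We assume that, once $s$ exceeds some constant, the empirical covariance of $(\mu_i)_{i\in R}$ has eigenvalues bounded away from zero, uniformly over $R\subset S^*$ with $|R|\ge s/2$. Independent donors are the case without factors.

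Let $W=\sigma^{-2}I$ for the simplified model in its original scale, and $W=W_*$ for the full model. Put $v_n=\sigma_e^2\tr(W)/n$, which is bounded away from zero and infinity.

\begin{proposition}[Factor designs]\label{propD}
If $s\delta\to0$, then with probability tending to one the design $W^{1/2}X$ satisfies (A2), $\chi$ is bounded, and
$r_i^\top r_j/n=v_n\mathbb I(i=j)+O(1/s)$ uniformly over $i,j\notin S^*$.
\end{proposition}

\begin{corollary}\label{corD}
Consider the BASC prior, Gaussian errors and the design \eqref{factor}. Let $2s\le J\le n^{C}$ for some $C$, and let $\wm\sqrt{n/\log n}\to\infty$. For the full model, assume also (C1), the eigenvalue bound in (C3), and $s\log n=o(\sqrt n)$. Then, in either model,
\[
\Pi(S_\gamma=S^*\mid y,X)=\exp\left\{-\frac{s}{\Gamma(\alpha+1)}\left(\frac{2\alpha^2s^2\log(J-s)}{n\,v_n}\right)^{\alpha/2}\right\}+o_{P^*}(1).
\]
\end{corollary}

The critical number of true donors is therefore of order $(n/\log J)^{\alpha/(2\alpha+2)}$. The exponent is $1/4$ for the uniform Dirichlet prior. It is $5/14$ and $3/8$ for the values $\alpha=2.5$ and $\alpha=3$ used by \citet{LLKW26}.

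\section{Conclusion}

We have extended donor-set consistency of BASC to growing donor pools and to the full hierarchical model. We have also identified the exact point at which it fails and the Poisson law that describes the failure. A larger $\alpha$ postpones the failure, and a $\mathrm{Beta}(1,Jn)$ prior on the inclusion probability removes it.

Some cases remain open. Theorem \ref{thmC} treats $f$ as a draw from the GP with $\tau^*>0$, so it does not cover a deterministic discrepancy or the boundary value $\tau^*=0$. Without (B2), we locate the threshold only up to the factor $\log J$.

\appendix

\section{Proof of Theorem \ref{thmA}}

Throughout, $n$ is large, $h=w-w^*$ and $\rho_n=e^{-(\alpha+1)L}$, so that $\rho_n\le\lambda_n$. The constants $c,C$ may change from line to line but never depend on $M$.

We use three elementary facts. First, if $\mathbf 1^\top h=0$, then $Xh$ is $\|h\|_1/2$ times a convex combination of differences $x_i-x_j$. Second, $\|h\|_1\le2\sqrt s\|h\|$ on $\mathcal C$, because the negative coordinates lie in $S^*$. Third, (A3) and $\wm\le1/s$ give
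\[
\wm\ge n^{-1/2},\qquad \chi s\delta\le1/M,\qquad \chi s\le\sqrt n .
\]

Let $\pi_m$ be the prior probability of a given set of $m$ donors. On its face, the prior has density $\omega_m\prod_jw_j^{\alpha-1}$ with respect to Lebesgue measure in any $m-1$ coordinates, where $\omega_m=\pi_m\Gamma(m\alpha)/\Gamma(\alpha)^m$. Writing $\mathrm B$ for the beta function, we obtain from \eqref{prior}
\begin{equation}\label{ratios}
\frac{\pi_{m+1}}{\pi_m}=\frac{m+1}{J-m-1+\beta},\qquad
\omega_1\ge\frac{\beta}{(J+\beta)^2}\ge e^{-CL},\qquad
\frac{\omega_m}{\omega_{m+1}}=\frac{\pi_m}{\pi_{m+1}}\mathrm B(m\alpha,\alpha)\le e^{CL}.
\end{equation}

The first lemma is a standard prior-mass argument \citep{GGV00,CSV15}. We state it in a form that can be reused for the full model.

\begin{lemma}[Localization]\label{lem:loc}
Assume (A2) and (A3). Suppose that a function $\ell$ satisfies, for some $K\ge1$ and all $w$ on the simplex,
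\[
-K\sqrt{nL}\|h\|_1-K\|Xh\|^2\le\ell(h)\le K\sqrt{nL}\|h\|_1-\|Xh\|^2/K .
\]
There is a constant $C'$, depending only on $K,\alpha,c_0,C_0$, such that $\mathcal K=\{w:\|Xh\|^2\le C'sL\}$ satisfies
\[
\int e^{\ell}\,d\Pi\ge e^{-C'sL},\qquad \int_{\mathcal K^c}e^\ell\,d\Pi\le\rho_n\int e^\ell\,d\Pi .
\]
On $\mathcal K$ we have $\|h\|\le C_1\sqrt s\,\delta$ and $\|h\|_1\le C_1s\delta$, where $C_1=2\sqrt{C'}/c_0$.
\end{lemma}

\begin{proof}
On the true face, restrict $s-1$ coordinates to $|h_j|\le n^{-2}$. Then $\|h\|_1\le2/n\le\wm/2$, so $\ell\ge-C$ and $w_j^{\alpha-1}\ge e^{-CL}$ for $j\in S^*$. By \eqref{ratios}, $\int e^\ell d\Pi\ge e^{-CsL}$.

Next, $\sqrt{nL}\|h\|_1\le2\sqrt{sL}\|Xh\|/c_0$. For large $C'$ this gives $\ell\le-C'sL/(2K)$ on $\mathcal K^c$, and the second inequality follows on enlarging $C'$. The bounds on $\mathcal K$ follow from (A2).
\end{proof}

For $0\le k\le N$, let $\nu_k$ be the measure on nonnegative vectors $(z_j)_{j\notin S^*}$ that has density $(\omega_{s+k}/\omega_s)\prod_{j\in A}z_j^{\alpha-1}$ on each support $A$ of size $k$. Thus $\nu_0$ is the unit mass at zero.

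\begin{lemma}[Prior mass of redundant donors]\label{lem:mass}
For $k\ge1$ and $t>0$,
\[
\nu_k(\|z\|_1\le t)\le\left\{\frac{J}{J+\beta-1}\left(\frac{e(s+k)}{k}\right)^{1+\alpha}t^\alpha\right\}^k .
\]
\end{lemma}

\begin{proof}
By Dirichlet's integral, the left side equals
\[
\binom Nk\frac{\pi_{s+k}}{\pi_s}\cdot\frac{\Gamma((s+k)\alpha)}{\Gamma(s\alpha)\Gamma(k\alpha+1)}\cdot t^{k\alpha}.
\]
By \eqref{ratios}, the first factor is
\[
\binom{s+k}{k}\prod_{i=0}^{k-1}\frac{N-i}{N-i-1+\beta}\le\left\{\frac{e(s+k)}{k}\cdot\frac{J}{J+\beta-1}\right\}^k.
\]
For the second factor, use $\Gamma(a+b)/\Gamma(a)\le(a+b)^b$ and $\Gamma(b+1)\ge(b/e)^b$.
\end{proof}

For the rest of this appendix, $\ell(h)=\epsilon^\top Xh-\|Xh\|^2/2$ is the log-likelihood ratio. For nonempty $B\subset S^*$ and signs $\varsigma\in\{\pm1\}^B$, consider the polyhedron
\[
\mathcal F_{B,\varsigma}=\{Xv:v\in\mathcal C,\ \varsigma_jv_j\ge\wm/2\text{ for }j\in B\}.
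\]
If it is nonempty, its point $\bar x=\bar x_{B,\varsigma}$ of least norm satisfies
\begin{equation}\label{convex}
\|\bar x\|^2\ge c_0^2M^2|B|L/4,\qquad \bar x^\top x\ge\|\bar x\|^2\quad\text{for all }x\in\mathcal F_{B,\varsigma}.
\end{equation}
As in the Le Cam--Birg\'e theory of tests against convex sets, one linear statistic will handle the whole polyhedron, whichever redundant donors are present. Let $\mathcal E$ be the event on which the following hold.
\begin{enumerate}
\item[(E1)] $|\epsilon^\top(x_i-x_j)|\le4C_0\sqrt{nL}$ for all $i,j$.
\item[(E2)] For every nonempty $H\subset\{1,\dots,J\}$ such that $R=S^*\setminus H$ has $|R|\ge s/2$, the projection of $\epsilon$ on $\mathrm{span}\{r_j^R:j\in H\}$ has squared norm at most $16|H|L$.
\item[(E3)] $\epsilon^\top\bar x_{B,\varsigma}\le\|\bar x_{B,\varsigma}\|^2/2$ for all $B,\varsigma$.
\end{enumerate}
For a projection $P$ of rank at most $d$ and an independent $G\sim N(0,I)$, (A1) gives $\E e^{\|P\epsilon\|^2/4}=\E e^{G^\top P\epsilon/\sqrt2}\le2^{d/2}$. Hence, for large $M$,
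\[
P^*(\mathcal E^c)\le 2J^2e^{-8L}+\sum_{d\ge1}(\sqrt2Je^{-4L})^d+\sum_{b\ge1}(2s\,e^{-c_0^2M^2L/32})^b\to0 .
\]
On $\mathcal E$, Lemma \ref{lem:loc} applies with $K=2\vee2C_0$. We fix the resulting $\mathcal K$ and $C_1$.

The Dirichlet density need not be nearly constant over the range of the posterior, so we keep it inside the integrals. Let $[t]$ denote $t$ clipped to $[-\wm/2,\wm/2]$. For $R\subset S^*$, put $g_R(h)=\prod_{j\in R}(w_j^*+[h_j])^{\alpha-1}$. Then
\begin{equation}\label{lip}
|\log g_R(h)-\log g_R(h')|\le2|\alpha-1|\,\|(h-h')_R\|_1/\wm .
\end{equation}
Let $E_R$ be the space of vectors supported on $R$ with zero sum, and define
\[
I_R=\int_{E_R}g_R(u)e^{\ell(u)}\,du .
\]
Here $du$ is Lebesgue measure in $|R|-1$ coordinates, or the unit mass if $|R|=1$. For $z=(z_j)_{j\notin R}$, put $v(z)=\sum_{j\notin R}z_j(\mathbf e_j-a_j^R)$. A zero-sum vector $h$ with coordinates $z$ outside $R$ equals $v(z)+u$ with $u\in E_R$, and this change of variables has unit Jacobian. Since $Xv(z)=\sum_jz_jr_j^R$ is orthogonal to $XE_R$,
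\begin{equation}\label{split}
\ell(h)=\ell(v(z))+\ell(u).
\end{equation}

\begin{lemma}[The true face]\label{lem:true}
On $\mathcal E$ the following hold.
\begin{enumerate}
\item[(a)] The set $\{\|u\|_\infty>\wm/4\}$ contributes at most $I_{S^*}/n$ to $I_{S^*}$.
\item[(b)] $I_{S^*\setminus B}\le e^{C|B|L}I_{S^*}$ for all $B\subset S^*$ with $|B|\le s/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $s\ge2$. Fix $j\in S^*$ and let $R=S^*\setminus\{j\}$, $v=\mathbf e_j-a_j^R$, $r=Xv$ and $t=M\delta/4\le\wm/4$. For $u\in E_{S^*}$ we have $r^\top Xu=u_j\|r\|^2$. If $M\ge64/c_0$, then $t\|r\|\ge16\sqrt L$. So for $u_j>t$, (E2) gives
\[
\ell(u)-\ell(u-tv)=t\epsilon^\top r-tu_j\|r\|^2+\tfrac12t^2\|r\|^2\le4\sqrt L\,t\|r\|-\tfrac12t^2\|r\|^2\le-64L .
\]
By \eqref{lip} and (A3), $g_{S^*}(u)\le e^{|\alpha-1|}g_{S^*}(u-tv)$. By translation invariance, $\{u_j>t\}$ contributes at most $e^{|\alpha-1|-64L}I_{S^*}$. The same holds for $\{u_j<-t\}$, and we sum over $j$.

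(b) Let $B\ne\emptyset$ and $R=S^*\setminus B$. Write the variable of integration in $I_{S^*}$ as $v(z)+u$ with $z$ supported on $B$, and restrict to $\|z\|_\infty\le n^{-2}$. Then $\|v(z)\|_1\le2\chi s/n^2\le2/n$. Therefore $\ell(v(z))\ge-C$ by (E1), and $g_R(v(z)+u)\ge c\,g_R(u)$ by \eqref{lip}. Also $g_B\ge e^{-C|B|L}$. The claim follows from \eqref{split}.
\end{proof}

We classify a weight vector by
\[
B(w)=\{j\in S^*:|h_j|>\wm/2\},\qquad k(w)=\#\{j\notin S^*:w_j>0\}.
\]
Every omitted true donor belongs to $B(w)$. On $\mathcal K$ we have $|B(w)|\le4C_1^2s/M^2\le s/2$. For $|B|\le s/2$, define
\[
\od(B,k)=\frac1{\omega_sI_{S^*}}\int\mathbb I\Big\{B(w)=B,\ k(w)=k,\ \sum_{j\notin S^*}w_j\le C_1s\delta\Big\}\,e^{\ell(h)}\,\Pi(dw).
\]
The sets in these integrals are disjoint and cover $\mathcal K$. By Lemma \ref{lem:true}(a),
\begin{equation}\label{zero}
1-1/n\le\od(\emptyset,0)\le1\qquad\text{on }\mathcal E .
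\end{equation}
For $(B,k)\ne(\emptyset,0)$, let $R=S^*\setminus B$ and $z=(h_j)_{j\notin R}$. We split $\od=\od'+\od''$, where $\od'$ is the part of the integral on which $\|Xv(z)\|^2\le K_1(|B|+k)L$. The constant $K_1$ is chosen in the next proof.

\begin{lemma}[The other faces]\label{lem:other}
There is a constant $C_2$, not depending on $M$, with the following property. Put $m_0=1$ and $m_k=\{C_2\lambda_n/(k\wedge s)\}^k$ for $k\ge1$. Then $\sum_{B,k}\od''(B,k)\le\rho_n$ on $\mathcal E$, and
\[
\E[\od'(\emptyset,k)\mathbb I_{\mathcal E}]\le m_k\quad(k\ge1),\qquad
\sum_{B\ne\emptyset}\E[\od'(B,k)\mathbb I_{\mathcal E}]\le\rho_nm_k\quad(k\ge0).
\]
\end{lemma}

\begin{proof}
Let $b=|B|$ and $d=b+k$. When $B(w)=B$, \eqref{lip} and (A3) give
\[
\prod_{j\in R}w_j^{\alpha-1}=g_R(v(z)+u)\le g_R(u)\,e^{C\|z\|_1/\delta}.
\]
If $b_0$ of the weights in $B$ vanish, the face constant is $\omega_{s+k-b_0}\le e^{CbL}\omega_{s+k}$. Each weight in $B$ is either zero or is integrated against $w_j^{\alpha-1}dw_j$ on $(0,1)$, for a total mass of at most $1+1/\alpha$. We integrate over $u$, using \eqref{split} and Lemma \ref{lem:true}(b). On $\mathcal E$ this yields
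\begin{equation}\label{master}
\od(B,k)\le e^{CbL}\iint_{\|z_{\rm out}\|_1\le1\wedge C_1s\delta}
\exp\{\ell(v(z))+C\|z\|_1/\delta\}\,\nu_k(dz_{\rm out})\,\mu_B(dz_B).
\end{equation}
Here $z_{\rm out}=(z_j)_{j\notin S^*}$, and $\mu_B$ is a nonrandom measure of mass at most one, carried by $\{|z_j|>\wm/2\text{ for }j\in B\}$. The same bound holds for $\od'$ and $\od''$, with the corresponding restriction on $z$. Since $v(z)\in\mathcal C$ and $z$ has $d$ nonzero coordinates,
\begin{equation}\label{l1}
\|z\|_1/\delta\le\sqrt{d/L}\,\|Xv(z)\|/c_0 .
\end{equation}

\medskip\noindent\underline{(i) The part $\od''$.}
By (E2) and \eqref{l1}, the exponent in \eqref{master} is at most $C\sqrt{dL}\|Xv\|-\|Xv\|^2/2$. For large $K_1$ this is at most $-K_1dL/4$. Lemma \ref{lem:mass} gives $\nu_k(\|z_{\rm out}\|_1\le1)\le e^{CkL}$, and there are at most $s^b$ sets $B$ of size $b$. Hence
\[
\sum_{B,k}\od''(B,k)\le\sum_{d\ge1}(d+1)e^{(C-K_1/4)dL}\le\rho_n
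\]
for a large $K_1$ that does not depend on $M$.

\medskip\noindent\underline{(ii) The part $\od'$ with $B=\emptyset$.}
For any $B$, \eqref{l1} gives $\|z\|_1\le\sqrt{K_1}\,d\delta/c_0$ on the region defining $\od'$. So $e^{C\|z\|_1/\delta}\le e^{Cd}$ there. Apply Lemma \ref{lem:mass} with $t=\sqrt{K_1}\,d\delta/c_0$ if $1\le k\le s$, and with $t=C_1s\delta$ if $k>s$. Since $(1+b/k)^{k\alpha}\le e^{\alpha b}$, the $\nu_k$-measure of the region is at most
\begin{equation}\label{nearmass}
e^{\alpha b}\{C\lambda_n/(k\wedge s)\}^k .
\end{equation}
By (A1), $\E e^{\ell(v(z))}\le1$. Fubini's theorem now gives the bound for $B=\emptyset$.

\medskip\noindent\underline{(iii) The part $\od'$ with $B\ne\emptyset$.}
The vector $x=Xv(z)$ lies in $\mathcal F_{B,\varsigma}$, where $\varsigma$ is the sign pattern of $z_B$. By (E3), (A1) and \eqref{convex},
\[
\E[e^{\ell(v(z))}\mathbb I_{\mathcal E}]
\le\E\exp\{\epsilon^\top(x-\bar x/2)-\|x\|^2/2+\|\bar x\|^2/4\}
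\le e^{-\bar x^\top x/2+3\|\bar x\|^2/8}\le e^{-c_0^2M^2bL/32}.
\]
By \eqref{master} and \eqref{nearmass}, the sum over $B\neq\emptyset$ is at most $m_k\sum_{b\ge1}e^{(C-c_0^2M^2/32)bL}$. This is at most $\rho_nm_k$ for large $M$.
\end{proof}

The converse statements require the leading term of $\od(\emptyset,k)$. Put $Z_j=\epsilon^\top r_j/\|r_j\|$ for $j\notin S^*$.

\begin{lemma}[Expansion on overfitted faces]\label{lem:exp}
Let $\beta=1$, $N\ge1$, $s\to\infty$ and $\wm/(\chi\delta)\to\infty$. Fix $k\ge1$, and assume (B2) if $k\ge2$. With $K_2=(2+k\sqrt{K_1})/c_0$, define
\[
\xi_j=\frac{s(\alpha s)^\alpha}{N\Gamma(\alpha)\|r_j\|^\alpha}\,H_j,\qquad
H_j=\int_0^{K_2\delta\|r_j\|}t^{\alpha-1}e^{tZ_j-t^2/2}\,dt .
\]
On $\mathcal E$, the part of $\od(\emptyset,k)$ with $S_\gamma\setminus S^*=A$ and $\|z\|_\infty\le K_2\delta$ equals $\{1+o(1)\}\prod_{j\in A}\xi_j$, uniformly in $A$. The rest of $\od(\emptyset,k)$ is at most $\rho_n$.
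\end{lemma}

\begin{proof}
The box $\|z\|_\infty\le K_2\delta$ contains the region defining $\od'(\emptyset,k)$, which gives the last claim. In the box, $\|z\|_1\le C_1s\delta$ holds automatically because $s\to\infty$. Moreover, $\|v(z)_{S^*}\|_1\le kK_2\chi\delta=o(\wm)$. By \eqref{lip} and Lemma \ref{lem:true}(a),
\[
\int_{E_{S^*}}\mathbb I\{\|(v(z)+u)_{S^*}\|_\infty\le\wm/2\}\,g_{S^*}(v(z)+u)\,e^{\ell(u)}\,du=\{1+o(1)\}I_{S^*}
\]
uniformly. By (B2), which is not needed when $k=1$,
\[
\ell(v(z))=\sum_{j\in A}\big(z_j\epsilon^\top r_j-z_j^2\|r_j\|^2/2\big)+o(1).
\]
Finally, \eqref{ratios} gives $\omega_{s+k}/\omega_s=\{1+o(1)\}\{s(\alpha s)^\alpha/(N\Gamma(\alpha))\}^k$. Integrating over $z$ with $t=z_j\|r_j\|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
(i) On $\mathcal E$, Lemma \ref{lem:loc} and \eqref{zero} give
\[
\Pi(S_\gamma\ne S^*\mid y)\le\rho_n+2\sum_{(B,k)\ne(\emptyset,0)}\od(B,k).
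\]
If $\lambda_n\to0$, then $\sum_{k\ge1}m_k=O(\lambda_n)$. The claim follows from Lemma \ref{lem:other} and Markov's inequality.

(ii) Lemma \ref{lem:other} with $k=0$ gives $\sum_B\od(B,0)\le1+o_{P^*}(1)$, whatever the size of $\lambda_n$. By Lemmas \ref{lem:loc} and \ref{lem:exp}, on $\mathcal E$,
\begin{equation}\label{upper}
\Pi(S_\gamma=S^*\mid y)\le\rho_n+\frac{1+o_{P^*}(1)}{\sum_{j\notin S^*}\xi_j}.
\end{equation}
Restricting the integral to $t\le1$ shows that $H_j\ge ce^{-|Z_j|}$. By Jensen's inequality,
\[
\sum_{j\notin S^*}\xi_j\ge c\,s\,(s/\sqrt n)^\alpha\exp\Big(-N^{-1}\sum_{j\notin S^*}|Z_j|\Big).
\]
Since $\E|Z_j|\le1$ and $s^{2+2/\alpha}/n\to\infty$, the right side tends to infinity in probability.
\end{proof}

\section{Proof of Theorem \ref{thmB}}

The variables $H_j$ are very heavy-tailed. We treat their sum by the truncated second-moment method familiar from sums of random exponentials \citep{BBM05}.

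\begin{lemma}[Law of large numbers]\label{lem:lln}
Under Assumption \ref{assB}, for each fixed $k$, the variables of Lemma \ref{lem:exp} satisfy $\sum_j\xi_j/\Lambda_n\to1$ and $\max_j\xi_j/\Lambda_n\to0$ in probability.
\end{lemma}

\begin{proof}
Let $u=\sqrt{2\log N}$, so that $u\le K_2\delta\|r_j\|$. Put $p_j=\|r_j\|^{-\alpha}/\sum_i\|r_i\|^{-\alpha}\le C/N$. Then $\xi_j/\Lambda_n=p_jH_j/(u^\alpha/\alpha)$. We use the bound
\[
\int_0^\infty t^{\alpha-1}e^{-(t-u)^2/2}\,dt\le Cu^{\alpha-1}.
\]
We have $P^*(\max_jZ_j>u)\le1/u\to0$. When $Z_j\le u$, we have $H_j\le CNu^{\alpha-1}$. This proves the second claim.

For the first, put $Y_j=\mathbb I(Z_j\le u)\int_0^ut^{\alpha-1}e^{tZ_j-t^2/2}dt$, and let $\Phi$ be the standard normal distribution function. Then
\[
\E[e^{tZ_j-t^2/2}\mathbb I(Z_j\le u)]=\Phi(u-t),\qquad |\Phi(u-t)-\mathbb I(t\le u)|\le e^{-(t-u)^2/2}.
\]
Hence $\E Y_j=u^\alpha/\alpha+O(u^{\alpha-1})$ and $\E|H_j\mathbb I(Z_j\le u)-Y_j|=O(u^{\alpha-1})$. Also $\E Y_j^2\le CNu^{2\alpha-1}$. For $i\ne j$, the correlation $\varrho_{ij}$ of $Z_i$ and $Z_j$ is $o(1/L)$ uniformly, so
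\[
\E Y_iY_j\le\int_0^u\!\!\int_0^u(tt')^{\alpha-1}e^{\varrho_{ij}tt'}\,dt\,dt'=\{1+o(1)\}(u^\alpha/\alpha)^2 .
\]
Thus $\mathrm{Var}(\sum_jp_jY_j)=o(u^{2\alpha})$, and Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Since $\log N\asymp L$ and $\|r_j\|\asymp\sqrt n$, we have $\Lambda_n\asymp\lambda_n$. Apply (A2) to $N^{-1}\sum_{j\notin S^*}(\mathbf e_j-a_j^{S^*})$, whose coordinates in $S^*$ sum to $-1$. This gives $c_0^2/s\le C_0^2/N+o(1/L)$, so $s\to\infty$ and Lemma \ref{lem:exp} applies. By passing to subsequences, we may assume $\Lambda_n\to\Lambda\in[0,\infty]$. If $\Lambda=\infty$, the claim follows from \eqref{upper} and Lemma \ref{lem:lln}.

Let $\Lambda<\infty$. For fixed $k\ge1$,
\[
0\le\Big(\sum_j\xi_j\Big)^k-k!\sum_{|A|=k}\prod_{j\in A}\xi_j\le\binom k2\max_j\xi_j\Big(\sum_j\xi_j\Big)^{k-1}.
\]
By Lemmas \ref{lem:exp} and \ref{lem:lln}, $\od(\emptyset,k)\to\Lambda^k/k!$ in probability. By \eqref{zero}, this also holds for $k=0$.

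For all large $k_0$ we have $\limsup_n\sum_{k>k_0}m_k\le2^{-k_0}$. Lemma \ref{lem:other} therefore gives
\[
\sum_{k\ge0}|\od(\emptyset,k)-\Lambda^k/k!|+\sum_{B\ne\emptyset}\sum_{k\ge0}\od(B,k)\to0
\]
in probability, where $\od(B,k)=0$ for $k>N$. Since $\Pi(\mathcal K^c\mid y)\to0$, normalizing gives the Poisson limit.

Finally, the sets containing a given $j\notin S^*$ contribute at most $\{1+o(1)\}\max_i\xi_i\,(\sum_i\xi_i)^{k-1}+\rho_n$ to $\od(\emptyset,k)$. This bound does not depend on $j$ and tends to zero for each $k$. Together with the tail bound in $k$, it proves the last claim.
\end{proof}

\section{Proof of Theorem \ref{thmC}}

Write $y=Xw^*+D\zeta^*+\te$ with $\te\sim N(0,V_*)$. Let the columns of $U$ be an orthonormal basis of $\mathrm{col}(D)^\perp$, and let $\varphi_\theta$ be the density of $N(0,U^\top V_\theta U)$. We use the standard restricted likelihood identities \citep[see][]{Ha74}
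\[
W_\theta=U(U^\top V_\theta U)^{-1}U^\top,\qquad |V_\theta|\,|D^\top V_\theta^{-1}D|=|U^\top V_\theta U|\,|D^\top D| .
\]
We also use the Hanson--Wright inequality \citep{RV13}: for $G\sim N(0,I)$, any square matrix $A$ and $t>0$,
\[
P(|G^\top AG-\tr A|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}.
\]
Constants may now depend on all fixed quantities of the model.

Fix a closed ball $\Theta_0\subset(0,\infty)^3$ centered at $\theta^*$. On $\Theta_0$, the absolute row sums of $\Sigma_\kappa$ and of each of its derivatives are bounded, and $V_\theta\succeq\sigma^2I$. So $V_\theta$, $(U^\top V_\theta U)^{-1}$, $A_\theta$ and their derivatives of any fixed order are bounded in operator norm, uniformly in $n$ and $\theta\in\Theta_0$. For $A_\theta$, this follows by orthonormalizing the columns of $D$ and using (C3). In particular,
\[
h^\top X^\top W_\theta Xh\asymp\|U^\top Xh\|^2\asymp\|\tX h\|^2,\qquad \|U^\top(x_i-x_j)\|\le C\sqrt n .
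\]

The autocovariances at lags $0,1,2$ are
\[
\psi(\theta)=(\psi_0,\psi_1,\psi_2)=(\sigma^2+\tau^2,\ \tau^2e^{-1/(2\kappa)},\ \tau^2e^{-2/\kappa}).
\]
This map has the smooth inverse $\kappa=3/\{2\log(\psi_1/\psi_2)\}$, $\tau^2=\psi_1^{4/3}\psi_2^{-1/3}$, $\sigma^2=\psi_0-\tau^2$. It is therefore bi-Lipschitz on $\Theta_0$. Off $\Theta_0$, it stays a positive distance away from $\psi^*=\psi(\theta^*)$.

We first construct a test against $\theta\notin\Theta_0$. The difficulty is that large values of $\kappa$ have only polynomially small prior mass, while they make $\|V_\theta\|$ as large as order $n$.

\begin{lemma}[A test for the covariance parameters]\label{lem:test}
There is a set $\mathcal G\subset\R^n$, whose indicator depends on $x$ only through $U^\top x$, such that $P^*(\te\in\mathcal G)\to1$ and
\[
P(Xh+\epsilon'\in\mathcal G)\le Ce^{-c\sqrt n},\qquad\epsilon'\sim N(0,V_\theta),
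\]
uniformly over $w$ on the simplex and $\theta\notin\Theta_0$ with $\tau^2\le e^{\sqrt n}$.
\end{lemma}

\begin{proof}
Let $Q_1=UU^\top$ and $p=\lceil\sqrt n\rceil$. Divide the periods into $O(n^{1/4})$ intervals of length at most $l=n^{3/4}/10$. Let $Q_2$ project onto the orthogonal complement of $\mathrm{col}(D)$ and of all piecewise polynomials of degree less than $p$ on these intervals. Its corank is $O(n^{3/4})$.

The GP extends to a mean-square smooth process on $\R$, whose $p$th derivative has variance $\tau^2(2p-1)!!/\kappa^p\le\tau^22^pp!/\kappa^p$. If $\kappa>n$ and $\tau^2\le e^{\sqrt n}$, Taylor's formula on each interval gives
\begin{equation}\label{taylor}
\tr(\tau^2Q_2\Sigma_\kappa Q_2)=\E\|Q_2f\|^2\le n\tau^2\frac{(2l^2/\kappa)^p}{p!}\le ne^{\sqrt n}\Big(\frac{2e}{100}\Big)^p\le1 .
\end{equation}

For $k=0,1,2$, let $G_k$ be the symmetric matrix with $x^\top G_kx=\sum_tx_tx_{t+k}$, so that $\|G_k\|\le1$. Put $\Psi_i(x)=(n^{-1}x^\top Q_iG_kQ_ix)_{k=0}^2$. For a small constant $\iota\in(0,1/4)$, let $\mathcal G$ be the set of $x$ such that, for $i=1,2$,
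\[
\|\Psi_i(x)-\psi^*\|_\infty\le\iota,\qquad \max_{j,j'}|x^\top Q_i(x_j-x_{j'})|\le\iota^2n/2 .
\]
Since $\|V_*\|$ is bounded, both coranks are $o(n)$ and $L=o(n)$, we have $P^*(\te\in\mathcal G)\to1$.

Now fix $(w,\theta)$. If $\kappa\le n$, take $i=1$ and $\bar\psi=\psi(\theta)$. If $\kappa>n$, take $i=2$ and $\bar\psi=(\sigma^2,0,0)$. Since $\psi_1^*>0$, in both cases $\|\bar\psi-\psi^*\|_\infty\ge c_*$ for a constant $c_*>0$. With $\bar V=Q_iV_\theta Q_i$, we have uniformly
\begin{equation}\label{moments}
\|\bar V\|\le C\sqrt n\,(1+\bar\psi_0),\qquad \|\E\Psi_i(\epsilon')-\bar\psi\|_\infty=o(1)(1+\bar\psi_0).
\end{equation}
In the first case this holds because $\|\Sigma_\kappa\|\le1+\sqrt{2\pi\kappa}$ and $V_\theta-\bar V$ has rank at most $2q$. In the second it follows from \eqref{taylor} and the corank of $Q_2$.

Moreover, $\|\bar V^{1/2}G_k\bar V^{1/2}\|_F^2\le\|\bar V\|\tr\bar V\le Cn^{3/2}(1+\bar\psi_0)^2$. By the Hanson--Wright inequality, outside an event of probability $Ce^{-c\sqrt n}$,
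\begin{equation}\label{conc}
\|\Psi_i(\epsilon')-\bar\psi\|_\infty\le2\iota(1+\bar\psi_0).
\end{equation}

Let $m=Q_iXh$, so that $\|m\|\le C\sqrt n$. Suppose that \eqref{conc} holds and that $x=Xh+\epsilon'\in\mathcal G$. Then $\|Q_i\epsilon'\|\le\|Q_ix\|+\|m\|\le C\sqrt n$, so \eqref{conc} forces $\bar\psi_0\le C$, with $C$ not depending on $\iota$.

If $\|m\|\le\iota\sqrt n$, then $\|\Psi_i(x)-\Psi_i(\epsilon')\|_\infty\le C\iota$. This gives $\|\bar\psi-\psi^*\|_\infty\le C\iota$, which is impossible for small $\iota$. Hence $\|m\|>\iota\sqrt n$. Since $\|h\|_1\le2$,
\[
m^\top\epsilon'=m^\top x-\|m\|^2\le-\iota^2n/2 .
\]
When $\bar\psi_0\le C$, the centered Gaussian variable $m^\top\epsilon'$ has variance at most $Cn^{3/2}$ by \eqref{moments}. The last event therefore has probability at most $e^{-c\sqrt n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Put $\ell(h)=\te^\top W_*Xh-\|\tX h\|^2/2$, so that $\Pi^\circ(dw)\propto e^{\ell(h)}\Pi(dw)$. Since $W_*V_*W_*=W_*$, we have $X^\top W_*\te\sim N(0,\tX^\top\tX)$. This identifies the law of $\Pi^\circ$. We prove the total variation statement in four steps.

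\medskip\noindent\underline{(i) Integrating out the effect.}
The marginal prior of $\zeta$ is a multivariate $t$ density. It is bounded and its logarithm is Lipschitz. Its convolution $p_\theta$ with $N(0,(D^\top V_\theta^{-1}D)^{-1})$ has both properties with the same constants, for every $\theta$. On $\Theta_0$ this covariance is bounded, so also $p_\theta(x)\ge ce^{-C\|x\|}$. Up to a factor free of $(w,\theta)$, the likelihood with $f$ and $\zeta$ integrated out is
\begin{equation}\label{lik}
\varphi_\theta(U^\top\te-U^\top Xh)\,p_\theta(\zeta^*+A_\theta\te-A_\theta Xh)=m(\theta)e^{\ell_\theta(h)},
\end{equation}
where $m(\theta)$ denotes the left side at $h=0$. Because $(A_\theta-A_*)D=0$, for $\theta\in\Theta_0$ we have
\begin{equation}\label{rem}
\big|\ell_\theta(h)-\te^\top W_\theta Xh+\tfrac12h^\top X^\top W_\theta Xh\big|\le C\|A_\theta Xh\|\le C\|A_*Xh\|+C\|\theta-\theta^*\|\,\|\tX h\| .
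\end{equation}

\medskip\noindent\underline{(ii) Uniform bounds on $\Theta_0$.}
On a ball in $\R^3$, Sobolev's inequality bounds the supremum of a function by a constant times the $L^2$ norms of its derivatives of order at most two. With Minkowski's inequality, for a smooth random function $Z$ and $p\ge2$ it gives
\[
\big(\E\sup_{\Theta_0}|Z|^p\big)^{1/p}\le C\max_{|a|\le2}\sup_{\theta\in\Theta_0}\big(\E|\partial^aZ(\theta)|^p\big)^{1/p}.
\]
Apply this with $p=L$ to $\te^\top W_\theta(x_i-x_j)$ and its first derivatives. All the variables involved are centered Gaussian with variance $O(n)$. Markov's inequality and a union bound show that, with probability tending to one,
\begin{equation}\label{score}
\max_{i,j}\sup_{\Theta_0}\big\{|\te^\top W_\theta(x_i-x_j)|+\|\nabla_\theta\,\te^\top W_\theta(x_i-x_j)\|\big\}\le C\sqrt{nL}.
\end{equation}
With $p=2$ we obtain in the same way
\begin{equation}\label{quad}
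\sup_{\Theta_0}\|A_\theta\te\|=O_{P^*}(1),\qquad
\sup_{\Theta_0}\|\nabla_\theta(\te^\top W_\theta\te-\E\te^\top W_\theta\te)\|=O_{P^*}(\sqrt n).
\end{equation}

The right side of \eqref{rem} is at most $C\sqrt n\|h\|_1$. So on the event \eqref{score}, Lemma \ref{lem:loc} applies with design $\tX$ and a common $K$ to $\ell$ and to every $\ell_\theta$ with $\theta\in\Theta_0$. Let $\mathcal K$ be the resulting set and put $t=\sqrt n\|\theta-\theta^*\|$. By \eqref{rem}, \eqref{score}, (C2) and (C3),
\begin{equation}\label{close}
\sup_{w\in\mathcal K}|\ell_\theta(h)-\ell(h)|\le CsL\|\theta-\theta^*\|+o(1)\le\Delta_n(1+t)
\end{equation}
for a nonrandom sequence $\Delta_n\to0$.

\medskip\noindent\underline{(iii) The posterior given $\theta\in\Theta_0$.}
The eigenvalues of $U^\top V_\theta U$ lie in a fixed compact subset of $(0,\infty)$. The Kullback--Leibler divergence from $\varphi_{\theta^*}$ to $\varphi_\theta$ is therefore of exact order $\|U^\top(V_\theta-V_*)U\|_F^2$. This is in turn of exact order $t^2$, because $\|V_\theta-V_*\|\le C\|\theta-\theta^*\|$ and
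\[
\|U^\top(V_\theta-V_*)U\|_F^2\ge(n-2)\|\psi(\theta)-\psi^*\|^2-2q\|V_\theta-V_*\|^2 .
\]
With \eqref{quad}, we obtain uniformly on $\Theta_0$
\[
-O_{P^*}(1)(1+t)-Ct^2\le\log\frac{m(\theta)}{\varphi_{\theta^*}(U^\top\te)}\le O_{P^*}(1)(1+t)-ct^2 .
\]
The prior density of $\theta$ is bounded above and below on $\Theta_0$. Hence
\begin{equation}\label{evid}
\bar m:=\int_{\Theta_0}m(\theta)\,\Pi(d\theta)\ge n^{-3/2}e^{-O_{P^*}(1)}\varphi_{\theta^*}(U^\top\te).
\end{equation}
Under the probability measure $m(\theta)\Pi(d\theta)/\bar m$ on $\Theta_0$, the vector $\sqrt n(\theta-\theta^*)$ thus has density at most $e^{O_{P^*}(1)}e^{-ct^2/2}$. By \eqref{close},
\[
\int_{\Theta_0}m(\theta)e^{\ell_\theta(h)}\,\Pi(d\theta)=\{1+o_{P^*}(1)\}\,\bar m\,e^{\ell(h)}\qquad\text{uniformly on }\mathcal K .
\]
By Lemma \ref{lem:loc}, $\mathcal K^c$ has probability at most $\rho_n$ under $\Pi^\circ$ and under $\Pi(\cdot\mid y,\theta)$ for each $\theta\in\Theta_0$. So the posterior of $w$ given $\theta\in\Theta_0$ is within $o_{P^*}(1)$ of $\Pi^\circ$ in total variation.

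\medskip\noindent\underline{(iv) The complement of $\Theta_0$.}
Here we follow the testing argument of \citet{GGV00}. Since $p_\theta$ is bounded, \eqref{lik}, \eqref{evid} and Lemma \ref{lem:loc} give, on the event \eqref{score},
\[
\Pi(\theta\notin\Theta_0\mid y)\le e^{CsL+O_{P^*}(1)}
\int_{\Theta_0^c}\!\int\frac{\varphi_\theta(U^\top\te-U^\top Xh)}{\varphi_{\theta^*}(U^\top\te)}\,\Pi(dw)\,\Pi(d\theta).
\]
Multiply the double integral by $\mathbb I(\te\in\mathcal G)$ and take its expectation. By Fubini's theorem and Lemma \ref{lem:test}, the result is at most $Ce^{-c\sqrt n}+\Pi(\tau^2>e^{\sqrt n})$. The inverse-gamma tail is polynomial, so the second term is also at most $Ce^{-c\sqrt n}$. Since $sL=o(\sqrt n)$, Markov's inequality gives $\Pi(\theta\notin\Theta_0\mid y)\to0$ in probability.
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Proposition \ref{propD}]
Write $\tX=W^{1/2}X$, $\Omega=F^\top WF/n$ and $\mu(h)=\sum_jh_j\mu_j$. The path $x_0$ cancels from $Xh$ when $\mathbf 1^\top h=0$. Apply the Hanson--Wright inequality to the columns of $F$ and to $\epsilon_i^\top W\epsilon_j$, and apply Gaussian tail bounds to $F^\top W\epsilon_j$ given $F$. By a union bound, with probability tending to one, $\|\Omega\|\le C$ and
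\begin{equation}\label{gram}
\big|n^{-1}(\tX h)^\top\tX h'-v_nh^\top h'-\mu(h)^\top\Omega\mu(h')\big|\le C\delta\|h\|_1\|h'\|_1
\end{equation}
for all zero-sum $h,h'$. Since $\delta\|h\|_1^2\le4s\delta\|h\|^2$ on $\mathcal C$, this gives (A2). When $s$ is below a fixed constant, the remaining claims follow from (A2).

Otherwise, fix $R\subset S^*$ with $|R|\ge s/2$ and $j\notin R$. Let $\bar\mu$ and $C_R$ be the empirical mean and covariance of the loadings in $R$. Define a vector $b$ supported on $R$ by
\[
b_i=|R|^{-1}\{1+(\mu_i-\bar\mu)^\top C_R^{-1}(\mu_j-\bar\mu)\}.
\]
Then $\mathbf 1^\top b=1$, $\mu(\mathbf e_j-b)=0$ and $|b_i|\le C/s$. Let $a=a_j^R$, and note that $\|\mathbf e_j-a\|_1^2\le4s\|a\|^2$. By \eqref{gram} and the optimality of $a$,
\[
v_n+\tfrac12v_n\|a\|^2+\|\Omega^{1/2}\mu(\mathbf e_j-a)\|^2\le n^{-1}\|\tX(\mathbf e_j-a)\|^2\le n^{-1}\|\tX(\mathbf e_j-b)\|^2\le v_n+C/s .
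\]
So $\|a\|^2$ and $\|\Omega^{1/2}\mu(\mathbf e_j-a)\|^2$ are $O(1/s)$, and hence $\|a\|_1=O(1)$. Taking $h=\mathbf e_i-a_i^{S^*}$ and $h'=\mathbf e_j-a_j^{S^*}$ in \eqref{gram} gives the formula for $r_i^\top r_j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corD}]
Here $L\asymp\log n$ and $s\delta\le\delta/\wm\to0$. We condition on a design for which Proposition \ref{propD} holds. In the full model, the vectors $A_*(x_i-x_j)$ are sums of boundedly many centered Gaussian vectors with bounded covariance. With probability tending to one their norms are all at most $C\sqrt L$, so (C3) follows from $s\delta\sqrt L=sL/\sqrt n\to0$.

By passing to subsequences, we may assume that $\lambda_n\to0$ or that $\lambda_n$ is bounded away from zero. In the first case both sides of the claimed formula tend to one, by Theorems \ref{thmA} and \ref{thmC}. In the second, $N\ge s\ge n^c$ for some $c>0$. Then $L=o(s)$, so Assumption \ref{assB} holds, and $\|r_j\|^2=\{1+o(1)\}nv_n$ uniformly in $j$. Theorems \ref{thmB} and \ref{thmC} give the formula.
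\end{proof}

\end{document}
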